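\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rh}{\widehat R^{p}_\epsilon}
\newcommand{\Ropt}{\widehat R^{p,*}_\epsilon}

\begin{document}

\begin{center}
{\bf\LARGE Adversarial risk for Wasserstein adversaries\\[2mm] via optimal transport with random radii}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pydi and Jog expressed the optimal $0$-$1$ risk of binary classification against an $\infty$-Wasserstein adversary as an optimal transport cost. They asked for an analogue for the stronger $p$-Wasserstein adversaries. We give one for every $1\le p<\infty$ and recover their formula as $p\to\infty$. The new cost couples the two classes after each data point has been given a random radius. We prove that the distances under couplings of the classes alone do not suffice. We also show that the optimal $\infty$-Wasserstein risks determine the optimal $p$-Wasserstein risk within a factor below $1.55$, and we find the sharp factor for every $p$. For Gaussian classes we characterize when a linear classifier is optimal: unlike the case $p=\infty$, it need not be. Finally, we extend the formula to unequal priors, general transport costs and bounded losses, with no convexity assumption.
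\end{abstract}

\section{Introduction}

Small changes to the input can destroy the accuracy of a classifier \cite{Sze14,Mad18}. Part of this loss is forced by the data, and no choice of algorithm can avoid it. Suppose that two equally likely classes have distributions $\mu_0$ and $\mu_1$, and that an adversary may move every point by at most $\epsilon$. The main theorem of Pydi and Jog \cite{PJ19}, and a closely related theorem of Bhagoji et al.\ \cite{BCM19}, identify the least possible error as
\begin{equation}\label{eq:PJ}
R^*_\epsilon=\frac12\bigl[1-D_\epsilon(\mu_0,\mu_1)\bigr],\qquad
D_\epsilon(\mu_0,\mu_1)=\inf_{\pi\in\Pi(\mu_0,\mu_1)}\pi\{d(x_0,x_1)>2\epsilon\}.
\end{equation}
This adversary moves each class within an $\infty$-Wasserstein ball. It is the weakest member of a family studied in \cite{PJ19}, whose other members move each class within a $p$-Wasserstein ball. Write $\Ropt$ for the corresponding optimal risk. The following questions were left open in \cite{PJ19}.

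\begin{question}\label{q1}
Does \eqref{eq:PJ} have a counterpart that gives $\Ropt$ exactly for finite $p$?
\end{question}

\begin{question}\label{q2}
How closely is the optimal risk for finite $p$ tied to the optimal risk for $p=\infty$?
\end{question}

Later work extended \eqref{eq:PJ} to unequal priors \cite{PJ22}, surrogate losses \cite{FN24} and several classes \cite{GJK23}. The results closest to ours treat Wasserstein adversaries of finite order, in constrained or penalized form \cite{GXXX18,XGX21,GJK23,GG25}. They concern randomized classifiers and convex losses, for which a minimax theorem is available. For $p=\infty$, randomization does not change the optimal binary risk \cite{GJK24}. For finite $p$ it can halve the risk, so those results give only lower bounds on $\Ropt$. To our knowledge, no exact formula was known for the deterministic classifiers of \cite{PJ19}.

\subsection*{Our contributions}

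\begin{itemize}
\item[(1)] We answer Question~\ref{q1} by proving $\Ropt=\frac12[1-D^p_\epsilon(\mu_0,\mu_1)]$, where $D^p_\epsilon$ is defined by transport between pairs consisting of a point and a radius (Theorem~\ref{thm:main}). The distributions are arbitrary, and an optimal classifier exists. Theorem~\ref{thm:nogo} shows that no formula of the original type is possible.
\item[(2)] We answer Question~\ref{q2} by proving $\theta_pB\le\Ropt\le B$, where $B=\inf_{t>0}\{R^*_t+(\epsilon/t)^p\}$ and $\theta_p\in(0.648,2/3]$ is explicit. Both inequalities are sharp for every $p$ (Theorem~\ref{thm:gap}).
\item[(3)] For Gaussian classes with a common covariance and a strictly convex norm, we determine exactly when a halfspace is optimal, and we compute the risk in that case (Theorem~\ref{thm:gauss}).
\item[(4)] We prove a transport formula for bounded, possibly nonconvex losses, with arbitrary priors and continuous transport costs on any Polish space (Theorem~\ref{thm:general}).
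\end{itemize}

\paragraph{Structure:} Section~\ref{sec:models} sets up the model and reviews earlier work. Section~\ref{sec:risk} contains the answers to the two questions. Section~\ref{sec:gauss} treats Gaussian classes, and Section~\ref{sec:general} treats general losses. The appendix contains the duality theorem that we quote and the proofs of two lemmas.

\paragraph{Notation:} We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, and $\cT_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$. Thus $W_p=(\cT_{d^p})^{1/p}$. We set $d(x,E)=\inf_{z\in E}d(x,z)$, with $d(x,\emptyset)=\infty$, and $a_+=\max(a,0)$. The variable $U$ is uniform on $[0,1]$. The standard normal density is $\varphi$, and $Q(z)=\int_z^\infty\varphi$. Unless stated otherwise, $1\le p<\infty$ and $\epsilon>0$.

\section{Models of adversaries}\label{sec:models}

Let $(\cX,d)$ be a complete separable metric space, and let $\mu_0,\mu_1$ be Borel probability measures on it. Until Section~\ref{sec:general} the classes are equally likely and $\cX$ is geodesic. In particular, two closed balls meet whenever the distance between their centers is at most the sum of their radii. Every closed convex subset of a separable Banach space is such a space.

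\subsection{Types of adversaries}

A classifier is a Borel set $A$, on which label $1$ is declared. Its error regions for the two classes are $E_0=A$ and $E_1=A^c$. As in \cite{PJ19}, the \emph{distribution perturbing adversary} replaces each $\mu_y$ by a distribution within $W_p$ distance $\epsilon$. Define
\[
V_y(E)=\sup_{W_p(\mu_y,\mu')\le\epsilon}\mu'(E),\qquad
\Rh(A)=\frac{V_0(E_0)+V_1(E_1)}2,\qquad
\Ropt=\inf_A\Rh(A).
\]
A constant classifier has risk $1/2$. The \emph{data perturbing adversary} corresponds to $p=\infty$. In accordance with \eqref{eq:PJ}, we write $R^*_t=\frac12[1-D_t(\mu_0,\mu_1)]$.

\subsection{The risk of a fixed classifier}

We use the standard duality of distributionally robust optimization \cite{BM19,GK23,ZYG} in the following form.

\begin{lemma}[Proof in Appendix~\ref{app:dro}]\label{lem:dro}
Let $c:\cX^2\to[0,\infty)$ be continuous with $c(x,x)=0$, and let $f:\cX\to[0,1]$ be Borel. Put $f^\lambda(x)=\sup_z\{f(z)-\lambda c(x,z)\}\in[0,1]$. For every probability measure $\mu$,
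\[
\sup_{\cT_c(\mu,\mu')\le1}\int f\,d\mu'=\min_{\lambda\ge0}\Bigl\{\lambda+\int f^\lambda\,d\mu\Bigr\},
\]
and the minimum is attained in $[0,1]$.
\end{lemma}

Take $c=(d/\epsilon)^p$, $f=\one_E$ and $\lambda=(\epsilon/t)^p$. Then
\begin{equation}\label{eq:ramp}
f^\lambda(x)=\bigl(1-(d(x,E)/t)^p\bigr)_+=\PP\bigl(d(x,E)\le tU^{1/p}\bigr),
\end{equation}
and $\lambda=0$ corresponds to the limit $t\to\infty$. Let $F^A_y(s)=\mu_y\{x:d(x,E_y)\le s\}$. Lemma~\ref{lem:dro} gives
\begin{equation}\label{eq:V}
V_y(E_y)=\inf_{t>0}\bigl\{(\epsilon/t)^p+\E F^A_y(tU^{1/p})\bigr\}.
\end{equation}
Adding the two classes, we obtain
\begin{equation}\label{eq:J}
2\Rh(A)=\inf_{t_0,t_1>0}J(A;t_0,t_1),\qquad
J(A;t_0,t_1)=\sum_{y=0}^1\Bigl[(\epsilon/t_y)^p+\E F^A_y(t_yU^{1/p})\Bigr].
\end{equation}
If $\Rh(A)<1/2$, then both $E_y$ are nonempty and $V_y(E_y)<1$. The value $\lambda=0$ is then not optimal, so the infimum in \eqref{eq:J} is attained at some $t_0,t_1\in[\epsilon,\infty)$.

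\subsection{Related work}

\paragraph{Randomized classifiers:} Gao et al.\ \cite{GXXX18} and Xie et al.\ \cite{XGX21} solve Wasserstein testing problems by finding least favorable distributions. Garc\'ia Trillos et al.\ \cite{GJK23,GJK24,GG25} treat several classes and transport penalties. To see why this does not settle Question~\ref{q1}, take $\mu_0=\delta_{-1}$, $\mu_1=\delta_1$, $p=1$ and $\epsilon\le1/2$. We show in Section~\ref{sec:risk} that the best deterministic risk is $\epsilon$. Declaring label $1$ with probability $(1+x)/2$, clipped to $[0,1]$, has risk at most $\epsilon/2$. Hence no pair of perturbed distributions has Bayes error near the deterministic risk. Pinot et al.\ \cite{Pin20} found a related absence of pure equilibria for penalized adversaries.

\paragraph{Fixed and linear classifiers:} The expression \eqref{eq:ramp} for worst-case probabilities is known \cite{BM19,GK23}. Ho-Nguyen and Wright \cite{HW20} use it to turn robust linear classification into ramp loss minimization. Mehrabi et al.\ \cite{Meh21} compute the risk of linear classifiers on Gaussian data, and Le et al.\ \cite{Le25} study the evaluation of a given classifier. Our concern is the minimum over all classifiers.

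\paragraph{Lifting:} Removing nonconvexity by adding an ordered coordinate is a known device in image analysis \cite{Ish03,PCBC10}. Our use of the radius, and of the loss level in Section~\ref{sec:general}, is in the same spirit.

\section{Optimal adversarial risk via transport with random radii}\label{sec:risk}

\begin{definition}[$D^p_\epsilon$ transport cost]\label{def:D}
For probability measures $\nu_0,\nu_1$ on $[0,\infty)$, let
\[
C(\nu_0,\nu_1)=\inf_{\pi\in\Pi(\mu_0\otimes\nu_0,\ \mu_1\otimes\nu_1)}
\pi\bigl\{((x_0,r_0),(x_1,r_1)):d(x_0,x_1)>r_0+r_1\bigr\}.
\]
Let $\nu^p_t$ be the law of $tU^{1/p}$. We define
\begin{equation}\label{eq:D}
D^p_\epsilon(\mu_0,\mu_1)=\sup_{t_0,t_1>0}\Bigl\{C(\nu^p_{t_0},\nu^p_{t_1})-(\epsilon/t_0)^p-(\epsilon/t_1)^p\Bigr\}.
\end{equation}
\end{definition}

\begin{remark}
Each radius is independent of its own point, but it may depend on the other point and the other radius. Constant radii give $C(\delta_{s_0},\delta_{s_1})=D_{(s_0+s_1)/2}(\mu_0,\mu_1)$.
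\end{remark}

Our main theorem answers Question~\ref{q1}.

\begin{theorem}\label{thm:main}
For all $\mu_0,\mu_1$, all $1\le p<\infty$ and all $\epsilon>0$,
\[
\Ropt=\frac12\bigl[1-D^p_\epsilon(\mu_0,\mu_1)\bigr].
\]
This risk is attained by a closed set. Moreover, $D^p_\epsilon(\mu_0,\mu_1)\to D_\epsilon(\mu_0,\mu_1)$ as $p\to\infty$.
\end{theorem}

For empirical distributions, the formula gives an approximation scheme that uses only the pairwise distances.

\begin{corollary}\label{cor:compute}
Suppose that $\mu_0,\mu_1$ are finitely supported, with $n$ atoms in total. For every integer $k\ge1$, one can compute $\Ropt$ within $2/k$ by solving $k^2$ transport problems with $0$-$1$ costs on $nk$ points.
\end{corollary}

We turn to Question~\ref{q2}. Let $\theta_p$ be the solution $\theta\in(0,1)$ of
\begin{equation}\label{eq:theta}
\int_{1-\theta}^1\left(\frac{2}{u^{1/p}+(2-\theta-u)^{1/p}}\right)^pdu=1.
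\end{equation}
The substitution $u=1-\theta w$ shows that the integral is continuous and strictly increasing in $\theta$. Its integrand is the reciprocal of the power mean of order $1/p$ of $u$ and $2-\theta-u$. Comparison with the arithmetic and geometric means places the integral between $\frac{2\theta}{2-\theta}$ and $2\arcsin\frac{\theta}{2-\theta}$. So $\theta_p$ is well defined, and
\[
0.648<\frac{2\sin(1/2)}{1+\sin(1/2)}\le\theta_p\le\theta_1=\frac23 .
\]

\begin{theorem}\label{thm:gap}
Let $B=\inf_{t>0}\{R^*_t+(\epsilon/t)^p\}$. Then
\[
\theta_pB\le\Ropt\le B.
\]
For every $p$ and $\epsilon$, each inequality is an equality, with $B>0$, for some pair of distributions on $\R$.
\end{theorem}

The upper bound is essentially Markov's inequality. The lower bound says that guarding against a data perturbing adversary with one well-chosen budget loses a factor of at most $1/\theta_p<1.55$.

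One might hope to dispense with the radii in Definition~\ref{def:D}. The next result rules this out.

\begin{theorem}\label{thm:nogo}
Fix $p<\infty$ and $\epsilon>0$. There is no real-valued functional $\Psi$ on laws on $[0,\infty)$ such that, for all finitely supported $\mu_0,\mu_1$ on $\R$,
\[
\Ropt=\sup_{\pi\in\Pi(\mu_0,\mu_1)}\Psi\bigl(\text{law of $|x_0-x_1|$ under $\pi$}\bigr).
\]
In particular, no cost $c$ on $\R\times\R$ satisfies $\Ropt=\frac12[1-\cT_c(\mu_0,\mu_1)]$ for all such pairs.
\end{theorem}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:compute}}

Apart from the terms $(\epsilon/t_y)^p$, the quantity $J$ is the sum of the errors against a data perturbing adversary whose budget is drawn at random for each point. Such a sum can be minimized exactly.

\begin{lemma}[Proof in Appendix~\ref{app:radii}]\label{lem:radii}
For all probability measures $\nu_0,\nu_1$ on $[0,\infty)$,
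\[
\inf_A\Bigl\{\int F^A_0\,d\nu_0+\int F^A_1\,d\nu_1\Bigr\}=1-C(\nu_0,\nu_1).
\]
\end{lemma}

We will also use the case of constant radii:
\begin{equation}\label{eq:const}
\inf_A\bigl\{F^A_0(s_0)+F^A_1(s_1)\bigr\}=2R^*_{(s_0+s_1)/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The formula.} Use \eqref{eq:J}, exchange the two infima, and apply Lemma~\ref{lem:radii}:
\[
2\Ropt=\inf_{t_0,t_1}\inf_AJ(A;t_0,t_1)
=\inf_{t_0,t_1}\bigl\{(\epsilon/t_0)^p+(\epsilon/t_1)^p+1-C(\nu^p_{t_0},\nu^p_{t_1})\bigr\}=1-D^p_\epsilon(\mu_0,\mu_1).
\]

\emph{Attainment.} If $\Ropt=1/2$, take $A=\emptyset$. Otherwise let $(A_n)$ be a minimizing sequence with $\Rh(A_n)<1/2$, and let $t_{y,n}\ge\epsilon$ attain \eqref{eq:J} for $A_n$. The functions $e_{0,n}=d(\cdot,A_n)$ and $e_{1,n}=d(\cdot,A_n^c)$ are $1$-Lipschitz, and their product vanishes. If $e_{0,n}(x)\to\infty$ along a subsequence for some $x$, then every point eventually lies in $A_n^c$. This gives $\mu_1(A_n^c)\to1$, contradicting $\Ropt<1/2$. The same argument applies to $e_{1,n}$, so both sequences are pointwise bounded.

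By a diagonal argument on a countable dense set, we may assume that $e_{y,n}\to e_y$ pointwise and that $t_{y,n}^{-p}\to\lambda_y$. The limits $e_y$ are nonnegative and $1$-Lipschitz, and $e_0e_1=0$. Dominated convergence gives
\[
2\Ropt=\sum_{y}\Bigl[\lambda_y\epsilon^p+\int(1-\lambda_ye_y^p)_+\,d\mu_y\Bigr].
\]
This is less than $1$, so $\lambda_0,\lambda_1>0$. Let $A=\{e_0=0\}$, a closed set. Each $e_y$ vanishes on $E_y$, and therefore $d(\cdot,E_y)\ge e_y$. It follows that $J(A;\lambda_0^{-1/p},\lambda_1^{-1/p})\le2\Ropt$, so $A$ is optimal.

\emph{The limit.} For $a\ge0$ and $t>0$,
\[
\one\{a\le\epsilon\}\le(\epsilon/t)^p+\bigl(1-(a/t)^p\bigr)_+\le(\epsilon/t)^p+\one\{a\le t\}.
\]
With \eqref{eq:J} and \eqref{eq:const}, this yields
\begin{equation}\label{eq:sandwich}
R^*_\epsilon\le\Ropt\le R^*_t+(\epsilon/t)^p\qquad\text{for all }t>0.
\end{equation}
Each $F^A_y$ is nondecreasing and right-continuous, so \eqref{eq:const} gives $\inf_{t>\epsilon}R^*_t=R^*_\epsilon$. Let $p\to\infty$ in \eqref{eq:sandwich} with $t>\epsilon$ fixed, and then let $t\downarrow\epsilon$.
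\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compute}]
In \eqref{eq:J}, restrict $(\epsilon/t_y)^p$ to $\{1/k,2/k,\dots,1\}$ and replace $U$ by $\lceil kU\rceil/k$. Neither change lowers the infimum. By Lemma~\ref{lem:dro}, an optimal multiplier lies in $[0,1]$, and rounding it up to the grid costs at most $1/k$ per class. The second change raises each probability $\PP(U\ge u)$ by at most $1/k$, so it also costs at most $1/k$ per class. Hence the risk of every $A$ is overestimated by at most $2/k$. For each of the $k^2$ pairs $(t_0,t_1)$, Lemma~\ref{lem:radii} turns the infimum over $A$ into a transport problem on $nk$ pairs $(x,r)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and \ref{thm:nogo}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The upper bound is in \eqref{eq:sandwich}. For the lower bound we pair the upper tails of the two radii in opposite order, as in the classical bounds for sums with given marginals \cite{Rus82}.

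\emph{The lower bound.} Write $\theta=\theta_p$ and $I=[1-\theta,1]$. For $u\in I$, put $a=u^{1/p}$ and $b=(2-\theta-u)^{1/p}$. The reflection $u\mapsto2-\theta-u$ preserves Lebesgue measure on $I$ and exchanges $a$ with $b$. Let $\kappa(s)=2(2\epsilon/s)^p$. By \eqref{eq:const} and the definition of $B$, every $A$ satisfies
\[
F^A_0(s_0)+F^A_1(s_1)\ge2B-\kappa(s_0+s_1)\qquad(s_0,s_1>0).
\]
Discarding the event $U\notin I$ in \eqref{eq:J}, we get
\begin{align*}
J(A;t_0,t_1)&\ge(\epsilon/t_0)^p+(\epsilon/t_1)^p+\int_I\bigl[F^A_0(t_0a)+F^A_1(t_1b)\bigr]du\\
&\ge(\epsilon/t_0)^p+(\epsilon/t_1)^p+2\theta B-\int_I\kappa(t_0a+t_1b)\,du.
\end{align*}
By convexity of $s\mapsto s^{-p}$,
\[
\kappa(t_0a+t_1b)\le\Bigl(\frac2{a+b}\Bigr)^p\Bigl[\frac{2a}{a+b}(\epsilon/t_0)^p+\frac{2b}{a+b}(\epsilon/t_1)^p\Bigr].
\]
By the reflection and \eqref{eq:theta}, the right side integrates to $(\epsilon/t_0)^p+(\epsilon/t_1)^p$. Thus $J(A;t_0,t_1)\ge2\theta B$ for all $A,t_0,t_1$, as required.

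Dilating the line rescales $\epsilon$. For sharpness it therefore suffices to treat small $\epsilon$.

\emph{Equality in the upper bound.} Let $\mu_0=\delta_{-1}$, $\mu_1=\delta_1$ and $\epsilon^p\le1/2$. Then $R^*_t=0$ for $t<1$, so $B\le\epsilon^p$. Given $A$, put $a_0=d(-1,A)$ and $a_1=d(1,A^c)$. Then $V_y(E_y)=\min\{1,(\epsilon/a_y)^p\}$. Either some $a_y$ vanishes, or $a_0+a_1\le2$. By convexity, $2\Rh(A)\ge\min\{1,2\epsilon^p\}$. Hence $\Ropt=B=\epsilon^p$.

\emph{Equality in the lower bound.} Let $\alpha=(1-\theta)^{1/p}$. The map $T(s)=(2-\theta-s^p)^{1/p}$ is a smooth decreasing involution of $[\alpha,1]$. Define
\[
\Lambda(s)=-\int_\alpha^s\kappa'(\xi+T(\xi))\,d\xi,\qquad\beta=\Lambda(1)+\kappa(1+\alpha).
\]
We claim that
\begin{equation}\label{eq:potential}
\Lambda(s)+\Lambda(s')+\kappa(s+s')\ge\beta\quad\text{on }[\alpha,1]^2,\qquad\text{with equality if }s'=T(s).
\end{equation}
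Along $s'=T(s)$, the left side has derivative zero and equals $\beta$ at $s=\alpha$. For fixed $s'$, its derivative in $s$ is $\kappa'(s+s')-\kappa'(s+T(s))$. Since $\kappa$ is strictly convex, this has the sign of $s'-T(s)$, which is the sign of $s-T(s')$. The minimum is thus at $s=T(s')$, proving \eqref{eq:potential}.

The function $\Lambda$ is increasing, and $\beta$ is a positive multiple of $\epsilon^p$. Take $\epsilon$ so small that $\beta\le1$. Let $M\in[\alpha,1]$ be a random variable with $\PP(M<s)=\Lambda(s)$ for $s\in[\alpha,1]$; its remaining mass is an atom at $1$. Let $\mu_0$ and $\mu_1$ be the laws of $-M$ and $M$.

Given $A$ and $t>0$, consider the sets
\[
\{s\in[\alpha,1]:d(-s,A)>t\},\qquad\{s\in[\alpha,1]:d(s,A^c)>t\}.
\]
If either is empty, then $F^A_0(t)+F^A_1(t)\ge1\ge\beta$. Otherwise their infima $s_0,s_1$ satisfy $s_0+s_1\ge2t$, and \eqref{eq:potential} gives
\[
F^A_0(t)+F^A_1(t)\ge\Lambda(s_0)+\Lambda(s_1)\ge\beta-\kappa(2t)=\beta-2(\epsilon/t)^p.
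\]
So $2B\ge\beta$ by \eqref{eq:const}. On the other hand $b=T(a)$, so \eqref{eq:potential} and \eqref{eq:theta} give
\[
2\Ropt\le J([0,\infty);1,1)=2\epsilon^p+\int_I[\Lambda(a)+\Lambda(b)]\,du
=2\epsilon^p+\theta\beta-\int_I\kappa(a+b)\,du=\theta\beta.
\]
Hence $\Ropt\le\theta B$, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Suppose that $\Psi$ exists. By dilation we may assume $(2\epsilon)^p\le1/4$. Take
\[
\mu_0=\tfrac12(\delta_{-1}+\delta_0),\qquad\mu_1=\tfrac12(\delta_0+\delta_1).
\]
Under any coupling, the distance has law $\eta_s=(\frac12-s)\delta_0+2s\delta_1+(\frac12-s)\delta_2$ for some $s\in[0,\frac12]$. The pair $(\delta_0,\eta_s)$ has only one coupling, so its optimal risk is $\Psi(\eta_s)$. Apply the classifiers $[\frac12,\infty)$ and $[1,\infty)$ to that pair. Markov's inequality gives
\[
2\Psi(\eta_s)\le\tfrac12-s+2(2\epsilon)^p\qquad\text{and}\qquad2\Psi(\eta_s)\le\tfrac12+s+2\epsilon^p.
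\]
Averaging these bounds, the assumed formula implies $2\Ropt\le\frac12+(2\epsilon)^p+\epsilon^p$ for $(\mu_0,\mu_1)$.

Now let $A$ be any classifier for $(\mu_0,\mu_1)$. Replacing $A$ by $-A^c$ preserves the risk, so assume $0\in A$. Put $a=d(-1,A)$ and $b=d(0,A^c)$. If $a=0$, then $V_0(A)=1$. Otherwise $a+b\le1$, and
\[
V_0(A)\ge\tfrac12+\min\{\tfrac12,(\epsilon/a)^p\},\qquad V_1(A^c)\ge\min\{\tfrac12,(\epsilon/b)^p\}.
\]
By convexity, in both cases $2\Rh(A)\ge\min\{1,\frac12+2(2\epsilon)^p\}=\frac12+2(2\epsilon)^p$. This is a contradiction.

For the last assertion, point masses force $c(x_0,x_1)$ to be a function of $|x_0-x_1|$. Then $\frac12[1-\cT_c]$ has the form just excluded.
\end{proof}

\section{Optimal adversarial classifiers for Gaussian distributions}\label{sec:gauss}

Let $\cX=\R^n$ carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $\mu_0=\cN(-m,\Sigma)$ and $\mu_1=\cN(m,\Sigma)$, where $m\ne0$ and $\Sigma$ is positive definite. Write $\langle x,x'\rangle_\Sigma=x^\top\Sigma^{-1}x'$, with associated norm $|\cdot|_\Sigma$. We call the model \emph{aligned} if
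\[
\|m\|\,\|\Sigma^{-1}m\|_*=|m|_\Sigma^2 .
\]
For the Euclidean norm, this means that $m$ is an eigenvector of $\Sigma$.

Put $\Delta=|m|_\Sigma$ and $\bar\epsilon=\epsilon\Delta/\|m\|$, and let $G(z,a)=\int_z^\infty(a-s)_+^p\varphi(s)\,ds$. Define $h(a)=Q(z)$ if the equation $G(z,a)=\bar\epsilon^{\,p}$ has a solution $z\in\R$, which is then unique. Otherwise let $h(a)=1$.

\begin{theorem}\label{thm:gauss}
The following hold for every $1\le p<\infty$ and $\epsilon>0$.
\begin{enumerate}
\item If the model is aligned, then $\Ropt=\min\{1/2,h(\Delta)\}$. The halfspace $\{x:\langle m,x\rangle_\Sigma\ge0\}$ has risk $h(\Delta)$.
\item If the model is not aligned, the norm is strictly convex and $\Ropt<1/2$, then no halfspace is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
The worst-case probability of $[a,\infty)$ under $\cN(0,1)$, with budget $\bar\epsilon$, is $h(a)$. Indeed, moving the mass in $[z,a]$ to $a$ achieves $Q(z)$, and $t=a-z$ in \eqref{eq:V} gives the matching upper bound. If there is no solution $z$, all the mass can be moved into $[a,\infty)$.

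Let $v=m/\Delta$, and write $x=\xi+sv$ with $s=\langle v,x\rangle_\Sigma$. Under either class, $\xi$ and $s$ are independent. The law of $\xi$ is the same for both classes, and $s\sim\cN(\mp\Delta,1)$. By alignment, the distance from $x$ to $\{s=0\}$ is $|s|/\|\Sigma^{-1}v\|_*=|s|\,\|v\|$. Since $\bar\epsilon=\epsilon/\|v\|$, equation \eqref{eq:V} shows that $\{s\ge0\}$ has risk $h(\Delta)$.

Any coupling of the pairs $(s_0,r_0)$ and $(s_1,r_1)$ extends to $\R^n$ by using a common independent $\xi$, and then $\|x_0-x_1\|=|s_0-s_1|\,\|v\|$. By Theorem~\ref{thm:main}, $\Ropt$ is therefore at least the optimal risk for $\cN(\mp\Delta,1)$ on $\R$ with budget $\bar\epsilon$. It remains to show that in this problem every $A$ with risk below $1/2$ has risk at least $h(\Delta)$.

Both probabilities $\mu_y(E_y)$ are below $1$. They are also positive, because the two Gaussians have the same null sets. Write $\mu_y(E_y)=Q(a_y)$. The Neyman--Pearson lemma gives $a_0+a_1\le2\Delta$. The Gaussian isoperimetric inequality \cite{Bor75} states that $F^A_y(r)\ge Q(a_y-r)$ for $r\ge0$, so $V_y(E_y)\ge h(a_y)$ by \eqref{eq:V}. Thus $h(a_0)+h(a_1)<1$. We may therefore write $h(a_y)=Q(z_y)$, where $G(z_y,a_y)=\bar\epsilon^{\,p}$ and $\bar z=(z_0+z_1)/2>0$.

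The function $\one\{s\ge z\}(a-s)_+^p\varphi(s)$ is log-concave in $(z,a,s)$. Marginals of log-concave functions are log-concave \cite{Pre73}, so $G$ is log-concave. Hence
\[
G(\bar z,\Delta)\ge G\bigl(\bar z,\tfrac{a_0+a_1}2\bigr)\ge\bar\epsilon^{\,p},
\]
which implies $h(\Delta)\le Q(\bar z)$. Since $\bar z>0$, the function $Q(\bar z+\delta)+Q(\bar z-\delta)$ is nondecreasing in $\delta\ge0$. So $Q(\bar z)\le\frac12[Q(z_0)+Q(z_1)]$, which is at most the risk of $A$.
\end{proof}

\begin{proof}[Proof of part 2]
By \eqref{eq:J}, an open halfspace has the same risk as its closure. Suppose that $H=\{x:w^\top x\ge b\}$ is optimal, with $\|w\|_*=1$. Choose $t_0,t_1$ with $J(H;t_0,t_1)=2\Ropt<1$. Then $H$ minimizes $J(\cdot\,;t_0,t_1)$ over all Borel sets.

\emph{A first-order condition.} By strict convexity, there is a unique $v$ with $\|v\|=w^\top v=1$. Every point can be written as $z+av$ with $z\in\partial H$ and $a\in\R$, and $z$ is its unique nearest point in $\partial H$. For a continuous, compactly supported $\psi$ on $\partial H$, let $H_\tau=\{z+av:a\ge\tau\psi(z)\}$. For fixed $z$ and $a>0$, as $\tau\to0$,
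\[
d(z-av,H_\tau)=a+\tau\psi(z)+o(\tau),\qquad d(z+av,H_\tau^c)=a-\tau\psi(z)+o(\tau).
\]
For the first expansion, moving along $v$ gives the upper bound $a+\tau\psi(z)$. If $z_\tau+a_\tau v$ is a nearest point of $H_\tau$, applying $w$ gives the lower bound $a+\tau\psi(z_\tau)$. Every limit point of these nearest points is a nearest point of $H$, so $z_\tau\to z$. The second expansion is proved in the same way.

A point in the interior of $H$ or of $H^c$ stays on its side for small $\tau$. All the distances change by at most $|\tau|\sup|\psi|$. Also, $(1-(a/t_y)^p)_+$ is Lipschitz in $a\ge0$, with derivative $-\rho_y(a)$ for $a\neq t_y$, where $\rho_y(a)=pa^{p-1}t_y^{-p}\one\{a<t_y\}$. By dominated convergence, we may differentiate $J(H_\tau;t_0,t_1)$ under the integral at $\tau=0$. The derivative vanishes for every $\psi$. With $g_y$ the density of $\mu_y$, we obtain
\begin{equation}\label{eq:EL}
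\int_0^{t_0}g_0(z-av)\rho_0(a)\,da=\int_0^{t_1}g_1(z+av)\rho_1(a)\,da\qquad\text{for all }z\in\partial H.
\end{equation}

\emph{Consequences of the condition.} Let $P$ be the $\langle\cdot,\cdot\rangle_\Sigma$-orthogonal projection onto $N=\{x:w^\top x=0\}$. Its kernel is spanned by $\Sigma w$. Choose $z_*\in\partial H$ with $Pz_*=0$, and define
\[
\omega_0(a)=\rho_0(a)e^{-|z_*+m-av|_\Sigma^2/2},\qquad\omega_1(a)=\rho_1(a)e^{-|z_*-m+av|_\Sigma^2/2}.
\]
Putting $z=z_*+\xi$ in \eqref{eq:EL} and cancelling common factors gives
\[
\int_0^{t_0}e^{-\langle\xi,P(m-av)\rangle_\Sigma}\omega_0(a)\,da=\int_0^{t_1}e^{-\langle\xi,P(av-m)\rangle_\Sigma}\omega_1(a)\,da\qquad\text{for all }\xi\in N.
\]
By uniqueness of Laplace transforms, the image of $\omega_0(a)\,da$ under $a\mapsto P(m-av)$ equals the image of $\omega_1(a)\,da$ under $a\mapsto P(av-m)$.

If $Pv=0$, the images are point masses at $Pm$ and $-Pm$, so $Pm=0$. Then $m$ is a multiple of $v$, and $\Sigma^{-1}m$ is a multiple of $w$. Since $\|v\|\,\|w\|_*=w^\top v$, the model is aligned, contrary to our assumption.

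Hence $Pv\ne0$. The two images are supported on the same segment, which the two maps traverse at equal speed in opposite directions. Therefore
\[
t_0=t_1=:t,\qquad P(2m-tv)=0,\qquad\omega_0(a)=\omega_1(t-a)\quad(0<a<t).
\]
If $p>1$, the last identity fails as $a\downarrow0$, since only its left side tends to zero. If $p=1$, it says that $|z_*+m-av|_\Sigma^2=|z_*-m+tv-av|_\Sigma^2$. Comparing the terms linear in $a$ gives $\langle v,2m-tv\rangle_\Sigma=0$. Now $2m-tv$ is a multiple of $\Sigma w$, and $\langle v,\Sigma w\rangle_\Sigma=1$. So $2m=tv$. The radii are uniform on $[0,t]$, and the coupling $x_1=x_0+2m$, $r_1=t-r_0$ shows that $C(\nu^1_t,\nu^1_t)=0$. Lemma~\ref{lem:radii} then gives $J(H;t,t)\ge1$, a contradiction.
\end{proof}

\paragraph{Comparison with Bhagoji et al.\ \cite{BCM19}:} For $p=\infty$, a halfspace is optimal for every norm and covariance whenever the optimal risk is below $1/2$ \cite{BCM19}. Part 2 shows that this fails for every finite $p$. The combination of isoperimetry with the Neyman--Pearson lemma in part 1 follows Dobriban et al.\ \cite{DHHR20}, who treat $p=\infty$. Equation \eqref{eq:EL} is an averaged form of the necessary condition of Garc\'ia Trillos and Murray \cite{GM22}.

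\section{Adversarial risk for general loss functions}\label{sec:general}

Now let $\cX$ be any Polish space, and let the classes have priors $w_0,w_1$. Each available action $\mathsf a$ incurs a loss $\ell_y(\mathsf a)\in[0,1]$ on class $y$. We identify the action with the pair $(w_0\ell_0(\mathsf a),w_1\ell_1(\mathsf a))$, and assume that the set $L$ of these pairs is nonempty and closed. Thus $L$ is a compact subset of $\{l\in[0,\infty)^2:l_0+l_1\le1\}$. A classifier is a Borel map $f=(f_0,f_1):\cX\to L$.

Let $c_0,c_1$ be costs as in Lemma~\ref{lem:dro}. The risk of $f$ is
\[
\mathcal R(f)=\sum_{y=0}^1\ \sup_{\cT_{c_y}(\mu_y,\mu')\le1}\int f_y\,d\mu'.
\]
The role of the radius is now played by a loss level $u\in[0,1]$. Let $m_y$ be the product of $\mu_y$ and Lebesgue measure on $[0,1]$, and let $L^+=L+[0,\infty)^2$. For $\lambda=(\lambda_0,\lambda_1)$, let $O_\lambda$ be the set of pairs $((x_0,u_0),(x_1,u_1))$ such that
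\[
\bigl(u_0+\lambda_0c_0(x_0,z),\ u_1+\lambda_1c_1(x_1,z)\bigr)\notin L^+\qquad\text{for some }z\in\cX.
\]

\begin{theorem}\label{thm:general}
Both minima below are attained, and
\[
\min_f\mathcal R(f)=\min_{\lambda\in[0,1]^2}\Bigl\{\lambda_0+\lambda_1+\sup_{\pi\in\Pi(m_0,m_1)}\pi(O_\lambda)\Bigr\}.
\]
\end{theorem}

For the $0$-$1$ loss, $L=\{(w_0,0),(0,w_1)\}$. A pair then lies in $O_\lambda$ exactly when the sets $\{z:\lambda_yc_y(x_y,z)<w_y-u_y\}$, $y=0,1$, intersect. For Wasserstein costs and $\lambda_y>0$, these sets are open balls. Allowing abstention at price $\gamma\in[0,1]$ adds the point $(\gamma w_0,\gamma w_1)$ to $L$. Allowing randomization replaces $L$ by its convex hull.

\begin{proof}
Let $\Theta(\lambda)=\sup_\pi\pi(O_\lambda)$. Since $L^+$ is closed, membership in $O_\lambda$ is an open condition jointly in $\lambda$ and the pair. By Fatou's lemma, $\Theta$ is lower semicontinuous, so the minimum over $\lambda$ is attained. By Lemma~\ref{lem:dro}, it suffices to prove that, for each $\lambda$,
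\begin{equation}\label{eq:pen}
\min_f\sum_y\int f_y^{\lambda_y}\,d\mu_y=\Theta(\lambda),
\end{equation}
where $f_y^{\lambda_y}$ is formed with the cost $c_y$.

Given $f$, let $S_y=\{(x,u):u\ge f_y^{\lambda_y}(x)\}$. For $(x,u)\in S_y$ and every $z$, we have $u+\lambda_yc_y(x,z)\ge f_y(z)$. So $S_0\times S_1$ is disjoint from $O_\lambda$, and
\[
\Theta(\lambda)\le m_0(S_0^c)+m_1(S_1^c)=\sum_y\int f_y^{\lambda_y}\,d\mu_y.
\]

Conversely, Lemma~\ref{lem:SK} in the appendix gives rectangles $S_0^n\times S_1^n$ disjoint from $O_\lambda$, with $\sum_ym_y((S^n_y)^c)\to\Theta(\lambda)$. In a separable metric space, every sequence of sets has a subsequence converging in the sense of Kuratowski \cite[\S29]{Kur66}. Pass to such a subsequence for both $y$, with closed limits $S_y$. Every point of $S_y$ is a limit of points of $S_y^n$, so $S_0\times S_1$ is disjoint from the open set $O_\lambda$. Every point lying in infinitely many $S_y^n$ belongs to $S_y$, so $m_y(S_y)\ge\limsup_nm_y(S^n_y)$. Hence $\sum_ym_y(S_y^c)\le\Theta(\lambda)$.

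If some $S_y$ is empty, then $\Theta(\lambda)\ge1$, and any constant classifier attains \eqref{eq:pen}. Otherwise define the finite, upper semicontinuous functions
\[
q_y(z)=\inf_{(x,u)\in S_y}\{u+\lambda_yc_y(x,z)\}.
\]
Since $S_0\times S_1$ misses $O_\lambda$ and $L^+$ is closed, $(q_0(z),q_1(z))\in L^+$ for every $z$.

For $s\ge\min_{l\in L}l_0$, let $\sigma(s)$ be the point of $L\cap\{l_0\le s\}$ with the least second coordinate, breaking ties by the least first coordinate. The first coordinate of $\sigma$ is nondecreasing and the second is nonincreasing, so $\sigma$ is Borel. The classifier $f=\sigma\circ q_0$ satisfies $f_y\le q_y$ for both $y$. Consequently $f_y^{\lambda_y}(x)\le u$ whenever $(x,u)\in S_y$. This gives $\int f_y^{\lambda_y}d\mu_y\le m_y(S_y^c)$ and proves \eqref{eq:pen}.
\end{proof}

\section{Discussion}

The transport description of the optimal adversarial risk extends from $p=\infty$ to all Wasserstein adversaries, even though deterministic classifiers no longer satisfy a minimax theorem. The lower bound is certified by a family of couplings of points and radii, in place of a single least favorable pair of distributions.

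Several problems remain. We do not know the shape of the optimal classifier for Gaussian models that are not aligned, or how much it gains over the best halfspace. Corollary~\ref{cor:compute} gives an approximation, and we do not know the complexity of computing $\Ropt$ exactly. Finally, our proofs use the fact that conflicts between two classes form a bipartite graph, so they do not cover deterministic classifiers with three or more classes.

\appendix

\section{Proofs for Sections~\ref{sec:models} and \ref{sec:risk}}

\subsection{The Strassen--Kellerer theorem}

The following result is due to Strassen \cite{Str65} for closed sets and to Kellerer \cite{Kel84} for Borel sets.

\begin{lemma}\label{lem:SK}
Let $m_0,m_1$ be Borel probability measures on Polish spaces $Z_0,Z_1$, and let $O\subseteq Z_0\times Z_1$ be Borel. Then
\[
\sup_{\pi\in\Pi(m_0,m_1)}\pi(O)=\inf\bigl\{m_0(S_0^c)+m_1(S_1^c):S_y\subseteq Z_y\text{ Borel},\ (S_0\times S_1)\cap O=\emptyset\bigr\}.
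\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dro}}\label{app:dro}

We argue through the value function, as in \cite{ZYG}. The function $f^\lambda$ is a supremum of continuous functions, so it is Borel. The inequality ``$\le$'' follows by integrating $f(z)\le f^\lambda(x)+\lambda c(x,z)$.

For $b\ge0$, let $v(b)$ be the supremum of $\E f(X')$ over random pairs $(X,X')$ with $X\sim\mu$ and $\E c(X,X')\le b$. The function $v$ is nondecreasing and takes values in $[0,1]$. It is concave, since joint laws can be mixed. Let $\lambda$ be a supergradient at $b=1$. Then $0\le\lambda\le v(1)-v(0)\le1$, and every pair with $X\sim\mu$ and finite expected cost satisfies
\[
\E\bigl[f(X')-\lambda c(X,X')\bigr]\le v(1)-\lambda.
\]
Choose $z_1,z_2,\dots$ so that the points $(z_j,f(z_j))$ are dense in the graph of $f$. By continuity of $c$, we have $f^\lambda(x)=\sup_j\{f(z_j)-\lambda c(x,z_j)\}$. Let $T_n(x)$ be the first maximizer of $f(z)-\lambda c(x,z)$ in the list consisting of $x$ and those $z_j$, $j\le n$, with $c(x,z_j)\le n$. The map $T_n$ is Borel and has bounded cost. The maximum is nonnegative and increases to $f^\lambda(x)$. Taking $X'=T_n(X)$ and using monotone convergence gives $\lambda+\int f^\lambda d\mu\le v(1)$, which proves ``$\ge$''. \qed

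\subsection{Proof of Lemma~\ref{lem:radii}}\label{app:radii}

Let $m_y=\mu_y\otimes\nu_y$ and $O=\{d(x_0,x_1)\le r_0+r_1\}$. Then $\sup_\pi\pi(O)=1-C(\nu_0,\nu_1)$ and
\[
\int F^A_y\,d\nu_y=m_y\{(x,r):d(x,E_y)\le r\}.
\]
For a pair in $O$, some point $z$ satisfies $d(x_y,z)\le r_y$ for both $y$. This point lies in $E_0$ or $E_1$. Hence $\pi(O)\le\sum_y\int F^A_y\,d\nu_y$ for every $A$ and $\pi$, which proves ``$\ge$''.

Fix $\eta>0$. By Lemma~\ref{lem:SK} and inner regularity, there are compact sets $S_0,S_1$ with $(S_0\times S_1)\cap O=\emptyset$ and
\[
m_0(S_0^c)+m_1(S_1^c)\le1-C(\nu_0,\nu_1)+\eta.
\]
It suffices to find $A$ with $\sum_y\int F^A_y\,d\nu_y\le\sum_ym_y(S_y^c)$. If some $S_y$ is empty, then $A=\emptyset$ works. Otherwise, compactness gives $\delta>0$ such that $d(x_0,x_1)\ge r_0+r_1+2\delta$ on $S_0\times S_1$. Consider the closed set
\[
A=\Bigl\{z:\min_{(x_1,r_1)\in S_1}\bigl(d(z,x_1)-r_1\bigr)\le\delta\Bigr\}.
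\]
For $(x_1,r_1)\in S_1$, we have $d(x_1,A^c)\ge r_1+\delta$ by construction. For $(x_0,r_0)\in S_0$, the triangle inequality gives $d(x_0,A)\ge r_0+\delta$. Thus $\int F^A_y\,d\nu_y\le m_y(S_y^c)$ for both $y$. Letting $\eta\downarrow0$ proves ``$\le$''. \qed

\end{document}
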